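# A Short Analysis of the Second-Order Method for Stochastic Convex Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the algorithm of Lattimore and György for unconstrained stochastic convex bandits has regret at most $(1+r/d)[d^{1.5}\sqrt n+d^3]\operatorname{polylog}(n,d,r)$ with high probability. The algorithm, the assumptions and the power of the logarithm are unchanged. The proof shows that two nonnegative potentials grow in expectation by a factor of at most $1+O(1/n)$ per round, and then applies Markov's inequality.

## 1 Introduction

Fix a convex function $f:\mathbb R^d\to\mathbb R$ such that

*(a)* $f$ is $1$-Lipschitz for the euclidean norm $\|\cdot\|$;

*(b)* $f$ attains its minimum at a point $x_\star$;

*(c)* $\|x_\star-x_\circ\|\le r$ for a known point $x_\circ$ and a known $r\ge1$.

For $t=1,\dots,n$, a learner uses its past observations and private randomness to select $X_t\in\mathbb R^d$. It then receives $Y_t=f(X_t)+\varepsilon_t$, where the noise satisfies (1) below. The regret after $t$ rounds is $\mathrm{Reg}_t=\sum_{s=1}^t(f(X_s)-f(x_\star))$. We reprove the main theorem of Lattimore and György (2023). Their algorithm, recalled in Section 2, is tuned by three constants $c$, $C$ and $m$.

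**Theorem 1.** *For every $c,C>0$ there is an $m_0$ such that, if $m\ge m_0$, then with probability at least $1-3/n$ Algorithm 1 satisfies*

$$\mathrm{Reg}_n\le \mathrm{const}\,\Big(1+\frac rd\Big)\big[d^{1.5}\sqrt n+d^3\big]\big(1+\log\max(n,d,r)\big)^4,$$

*where $\mathrm{const}=C^2m^4/c$.*

The original statement has failure probability $7/n$ and takes $c$ small, then $C$ large, then $m$ large, so it follows from Theorem 1. Beyond elementary calculus and probability, the proof uses only Gaussian concentration and the Lieb–Thirring trace inequality, both stated in Appendix C.

**Related work.** The original proof uses the optimistic surrogate of Bubeck et al. (2017) and needs its Hessian to be nearly constant on a large ellipsoid. That surrogate also underlies the constrained algorithms of Fokkema et al. (2024) and Lattimore (2026, Chapters 10–11).

The closest later work is by Bakhtiari et al. (2026), who replace the surrogate by ordinary Gaussian smoothing. Up to the form of the error term, Lemma 2(c) below is their regret switching lemma with its two comparators equal. We prove it in full but claim no novelty for it. They first analyse an idealised algorithm with exact derivatives, and then pass to the real one by concentration. He and Zhang (2026) give a projection-free method with bounded perturbations and write its update in the coordinates of the sampling distribution, as we do. These later results concern other algorithms and bounded losses. Applied to a ball of radius $r$, their bounds scale with $r$ rather than $1+r/d$, so they do not imply Theorem 1.

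Inserting the inequality of Bakhtiari et al. into the original proof would replace only the first row of Table 1. The contribution here is the replacement of the other rows. The stopping argument is adapted from Lattimore and György (2023), and the tools are classical. Log-determinant potentials appear in the analysis of online Newton step (Hazan et al., 2007). Allen-Zhu et al. (2015) control trace powers by the Lieb–Thirring inequality followed by a scalar expansion.

| Task | Lattimore and György (2023) | This proof |
|---|---|---|
| Quadratic lower bound on $f$ | Surrogate, auxiliary Gaussian, Hessian stability | One tangent plane, evaluated at two points |
| Upper bound on the covariance | Cover of the sphere, Bernstein's inequality | Potential $U$ |
| Lower bound on the covariance | Extra stopping condition | Not needed |
| Linear, lower-order and trace terms; realised regret | Four separate estimates, two using Bernstein's inequality | Potential $V$ |

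*Table 1: The ingredients of the two proofs.*

**Notation.** The identity matrix is $I$, and $\|A\|$ is the operator norm. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite. The indicator of an event $G$ is $\mathbf 1_G$. We write $\mathbb E_W$ for the expectation over an independent standard Gaussian vector $W$ alone.

**Constants.** Let $N=\max(2,n,d,r)$, $L=m\log N$ and $\rho=r/d$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $c$ and $C$, and **never on $m$**. All claims are made for $m$ large enough in terms of $c$ and $C$. In particular, $L\ge m\log 2$ exceeds any given constant.

A quantity is *negligible* if its norm is at most $(NL)^{O(1)}e^{-\Omega(L)}$. This property survives square roots and multiplication by $(NL)^{O(1)}$. Since $N=e^{L/m}$, a negligible quantity has norm at most $1/n^2$ for large $m$.

**Filtration and noise.** Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on $\mathcal F_t=\sigma(X_1,Y_1,\dots,X_t,Y_t)$. The noise is conditionally centred and has conditional $\psi_2$-norm at most one:

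$$\mathbb E_{t-1}[\varepsilon_t\mid X_t]=0,\qquad \mathbb E_{t-1}[\exp(\varepsilon_t^2)\mid X_t]\le2.\tag{1}$$

## 2 Algorithm

The algorithm and its parameters are those of Lattimore and György (2023), whose $\log\mathrm P$ is our $L$:

$$W_{\max}=C\sqrt{dL},\qquad D_{\max}=C(1+\rho)\sqrt L,\qquad F_{\max}=Cd^2L^3,$$

$$\eta=\frac{c}{D_{\max}}\min\Big(\sqrt{\frac dn},\frac1{d\sqrt L}\Big),\qquad \lambda=\frac{c}{\sqrt{F_{\max}L}}=\frac{c}{\sqrt C\,dL^2}.$$

> **Algorithm 1**
>
> Set $\mu_1=\mu_2=x_\circ$ and $\Sigma_1=\Sigma_2=\rho^2I$. Play $X_1\sim\mathcal N(\mu_1,\Sigma_1)$ and receive $Y_1$.
>
> For $t=2,\dots,n$:
>
> 1. Play $X_t\sim\mathcal N(\mu_t,\Sigma_t)$, receive $Y_t$, and set $W_t=\Sigma_t^{-1/2}(X_t-\mu_t)$.
> 2. Set $D_t=Y_t-Y_{t-1}$ if $|Y_t-Y_{t-1}|\le D_{\max}$ and $\|W_t\|\le W_{\max}$. Otherwise set $D_t=0$.
> 3. Set $g_t=D_t\Sigma_t^{-1/2}W_t$ and $H_t=\lambda D_t\Sigma_t^{-1/2}(W_tW_t^\top-I)\Sigma_t^{-1/2}$.
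> 4. Set $\mu_{t+1}=\mu_t-\eta\Sigma_tg_t$ and $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+\frac\eta4H_t$.

We record three consequences of these definitions.

*(a)* With $\alpha=\eta D_{\max}$, the parameters satisfy

$$\alpha^2\le\frac{c^2d}{n},\qquad \alpha\le\frac{c}{d\sqrt L}\le1,\qquad \eta(1+\rho)\le\alpha,\qquad 4d\le W_{\max}^2\le\frac1\lambda.\tag{2}$$

*(b)* Put $D_1=0$ and $W_1=(X_1-\mu_1)/\rho$. For $t\ge1$, let $a_t=\eta D_t$ and $M_t=\frac{\lambda a_t}{4}(W_tW_t^\top-I)$. The update reads

$$\mu_{t+1}=\mu_t-a_t\Sigma_t^{1/2}W_t,\qquad \Sigma_{t+1}=\Sigma_t^{1/2}(I+M_t)^{-1}\Sigma_t^{1/2}.\tag{3}$$

*(c)* The truncation in line 2 gives the deterministic bounds

$$|a_t|\le\alpha,\qquad \|a_tW_t\|\le cC,\qquad \|M_t\|\le\lambda\alpha W_{\max}^2\le\frac1{2dL},\tag{4}$$

where the last inequality uses $\lambda\alpha W_{\max}^2=O(d^{-1}L^{-3/2})$. Hence every $\Sigma_t$ is positive definite.

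## 3 Smoothed loss function

Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $K$-Lipschitz, and let $W$ be a standard Gaussian vector. Define

$$\bar g=\mathbb E[\phi(W)W],\qquad \bar H=\mathbb E[\phi(W)(WW^\top-I)].$$

Convexity of the loss enters the analysis only through the following lemma, proved in Appendix A.

**Lemma 2.** *The following hold:*

*(a) $\bar g=\mathbb E[\nabla\phi(W)]$ and $\bar H=\mathbb E[\nabla\phi(W)W^\top]$;*

*(b) $\bar H\ge0$;*

*(c) for all $u\in\mathbb R^d$ and $\kappa,s>0$ with $\kappa\|u\|\le s$,*

$$\mathbb E[\phi(W)]-\phi(u)+\langle\bar g,u\rangle+\kappa\,u^\top\bar Hu\le2\operatorname{tr}\bar H+2K\|u\|\,s\,e^{-1/(2s^2)}.$$

## 4 Proof of Theorem 1

We use coordinates in which the sampling distribution is standard. Let

$$\phi_t(w)=f(\mu_t+\Sigma_t^{1/2}w),\qquad u_t=\Sigma_t^{-1/2}(x_\star-\mu_t),\qquad F_t=\tfrac12\|u_t\|^2+\eta\,\mathrm{Reg}_{t-1}.$$

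The regret in round $t$ is $\phi_t(W_t)-\phi_t(u_t)\ge0$, so both terms of $F_t$ are nonnegative. The goal is to show that $F_{n+1}\le F_{\max}$.

**Definition 3.** Let $S_t$ be the event that $\|\Sigma_t\|\le4\rho^2$ and $F_t\le F_{\max}$. Let $G_t$ be the event that

$$\|W_t\|\le W_{\max},\qquad \lambda|\langle u_t,W_t\rangle|\le1,\qquad |Y_t-\mathbb E_{t-1}[Y_t]|\le D_{\max}/3.$$

Let $\tau$ be the first $t\le n$ for which $G_t\cap S_{t+1}$ fails, with $\tau=n$ if there is none.

The event $S_1$ holds because $\|u_1\|\le d$. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, and on it $S_1,\dots,S_t$ and $G_1,\dots,G_{t-1}$ all hold. In particular, on this event,

$$\phi_t\text{ is }2\rho\text{-Lipschitz}\qquad\text{and}\qquad\lambda\|u_t\|\le c\sqrt{2/L}\le1.\tag{5}$$

Let $\bar g_t$ and $\bar H_t$ be the quantities of Section 3 for $\phi=\phi_t$. The next lemma, proved in Appendix B, handles the truncation.

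**Lemma 4.** *On $\{t\le\tau\}$:*

*(a) $\mathbb P_{t-1}(G_t^c)$ is negligible;*

*(b) if $t\ge2$, then $\mathbb E_{t-1}[\mathbf 1_{G_t}a_tW_t]-\eta\bar g_t$ and $\mathbb E_{t-1}[\mathbf 1_{G_t}M_t]-\frac{\eta\lambda}4\bar H_t$ are negligible.*

### Step 1: The two potentials

There is one potential for each condition in $S_t$. With $\theta=\lambda/(8d)$, define

$$U_t=\operatorname{tr}(\Sigma_t^L),\qquad V_t=\det(I+n^2\Sigma_t)^{1/d}\exp(\theta F_t).$$

Then

$$\|\Sigma_t\|\le U_t^{1/L}\qquad\text{and}\qquad F_t\le\frac{\log V_t}{\theta}.\tag{6}$$

We show that neither potential grows much in expectation. The decrease of the determinant will cancel the trace term in Lemma 2(c). Because the determinant is always at least one, no lower bound on $\Sigma_t$ is required.

In Steps 2 and 3 we work on $\{2\le t\le\tau\}$. Inside the proofs we drop the subscript $t$ and write $\mathbb E$ for $\mathbb E_{t-1}$.

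### Step 2: The covariance potential

**Lemma 5.** $\mathbb E_{t-1}[\mathbf 1_{G_t}U_{t+1}]\le(1+O(1/n))\,U_t$.

*Proof.* By (3) and the Lieb–Thirring inequality (Fact 8),

$$U_{t+1}\le\operatorname{tr}\big(\Sigma^L(I+M)^{-L}\big).$$

Taylor's theorem gives $(1+x)^{-L}\le1-Lx+8L^2x^2$ for $|x|\le1/(2L)$. By (4) this applies to the eigenvalues of $M$, so

$$\mathbb E[\mathbf 1_G(I+M)^{-L}]\le I-L\,\mathbb E[\mathbf 1_GM]+8L^2\,\mathbb E[M^2].$$

Lemmas 4(b) and 2(b) give $-L\,\mathbb E[\mathbf 1_GM]\le I/n$. Since $\mathbb E[(WW^\top-I)^2]=(d+1)I$,

$$L^2\,\mathbb E[M^2]\le L^2\lambda^2\alpha^2(d+1)I\le O(1/n)I,$$

where we used $L\lambda=O(1/d)$ and (2). Thus $\mathbb E[\mathbf 1_G(I+M)^{-L}]\le(1+O(1/n))I$. Taking the trace against $\Sigma^L$ proves the lemma. ∎

### Step 3: The regret potential

**Lemma 6.** $\mathbb E_{t-1}[\mathbf 1_{G_t}V_{t+1}]\le(1+O(1/n))\,V_t$.

*Proof.* We expand $\log(V_{t+1}/V_t)$ on $G$, and then bound the size and the mean of its first-order part.

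*Expansion.* Let $Q=I-(I+n^2\Sigma)^{-1}$, so that $0\le Q\le I$. Concavity of $\log\det$ and (3) give

$$\log\frac{\det(I+n^2\Sigma_{t+1})}{\det(I+n^2\Sigma)}\le\operatorname{tr}\big(Q[(I+M)^{-1}-I]\big)\le-\operatorname{tr}(QM)+2\operatorname{tr}(M^2).$$

The second inequality uses $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. By (2),

$$\operatorname{tr}(M^2)\le\frac{\lambda^2\alpha^2}{16}(W_{\max}^4+d)\le\frac{\alpha^2}{8}.$$

Next, (3) gives $\|u_{t+1}\|^2=(u+aW)^\top(I+M)(u+aW)$, so

$$\tfrac12\|u_{t+1}\|^2-\tfrac12\|u\|^2=a\langle u,W\rangle+\tfrac12u^\top Mu+\Big[\tfrac{a^2}4\lambda\langle u,W\rangle(\|W\|^2-1)+\tfrac{a^2}2W^\top(I+M)W\Big].$$

On $G$ the bracket is at most $\alpha^2W_{\max}^2\le\alpha^2/\lambda$. Combining the two expansions, on $G$ we have

$$\log\frac{V_{t+1}}{V_t}\le\theta A+\frac{\alpha^2}{d},\tag{7}$$

where

$$A=\eta\big(\phi(W)-\phi(u)\big)+a\langle u,W\rangle+\tfrac12u^\top Mu-\tfrac8\lambda\operatorname{tr}(QM).$$

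*Size of $A$.* On $G$, each of $\|W\|$, $\|W\|^2$, $d$, $\|u\|$ and $|\langle u,W\rangle|$ is at most $1/\lambda$, by (2) and (5). Therefore

$$|A|\le2\eta\rho\|W-u\|+\alpha|\langle u,W\rangle|+\frac{\lambda\alpha}8\big|\langle u,W\rangle^2-\|u\|^2\big|+2\alpha\big|W^\top QW-\operatorname{tr}Q\big|\le\frac{8\alpha}\lambda.$$

That is, $|\theta A|\le\alpha/d\le1$.

*Mean of $A$.* The first term of $A$ is nonnegative, so its indicator may be dropped. Applying Lemma 4(b) to the other three terms gives

$$\begin{aligned}\mathbb E[\mathbf 1_GA]&\le\eta\Big(\mathbb E[\phi(W)]-\phi(u)+\langle\bar g,u\rangle+\tfrac\lambda8u^\top\bar Hu-2\operatorname{tr}(Q\bar H)\Big)+\text{negligible}\\&\le2\eta\operatorname{tr}\big((I-Q)\bar H\big)+\text{negligible}.\end{aligned}$$

The second line is Lemma 2(c) with $\kappa=\lambda/8$ and $s=c/\sqrt L$, which (5) permits.

By Lemma 2(a) and the bounds $\|\nabla f\|\le1$ and $\sqrt x/(1+n^2x)\le1/(2n)$,

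$$\operatorname{tr}\big((I-Q)\bar H\big)=\mathbb E\big\langle\nabla f(X),\Sigma^{1/2}(I+n^2\Sigma)^{-1}W\big\rangle\le\frac{\sqrt d}{2n}.$$

Since $\theta\eta\sqrt d\le1$, it follows that $\theta\,\mathbb E[\mathbf 1_GA]\le2/n$.

Finally, use (7), the inequality $e^x\le1+x+x^2$ for $|x|\le1$, and $\alpha^2/d\le c^2/n$:

$$\frac{\mathbb E[\mathbf 1_GV_{t+1}]}{V_t}\le e^{\alpha^2/d}\Big(1+\frac2n+\frac{\alpha^2}{d^2}\Big)=1+O(1/n).\qquad∎$$

### Step 4: Markov's inequality

Let $Z$ be either $U$ or $V$, and put $\tilde Z_t=\mathbf 1_{G_{t\wedge\tau}}Z_{(t\wedge\tau)+1}$. Fix $2\le t\le n$. If $\tau<t$, then $\tilde Z_t=\tilde Z_{t-1}$. Otherwise $\tilde Z_{t-1}=Z_t$ and $\tilde Z_t=\mathbf 1_{G_t}Z_{t+1}$. Lemmas 5 and 6 therefore give $\mathbb E[\tilde Z_t]\le(1+O(1/n))\,\mathbb E[\tilde Z_{t-1}]$. Iterating,

$$\mathbb E[\mathbf 1_{G_\tau}Z_{\tau+1}]\le O(1)\,\mathbb E[\mathbf 1_{G_1}Z_2].$$

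Here $U_2=d\rho^{2L}$. On $G_1$ we have $F_2\le d^2/2+\eta\rho(d+W_{\max})=O(d^2)$. Since $\theta=O(1/d^2)$, this gives $V_2=O(1+n^2\rho^2)=O(N^4)$.

By Lemma 4(a), $\mathbb P(G_\tau^c)\le\sum_{t=1}^n\mathbb P(\{t\le\tau\}\cap G_t^c)\le1/n$. Apply Markov's inequality to each potential at level $1/n$. With probability at least $1-3/n$, the event $G_\tau$ holds and

$$U_{\tau+1}\le O(N^2)\rho^{2L},\qquad V_{\tau+1}\le O(N^5).$$

Recall that $\log N=L/m$ and $1/\theta=O(d^2L^2)$. By (6),

$$\|\Sigma_{\tau+1}\|\le e^{O(1/m)}\rho^2,\qquad F_{\tau+1}\le O(d^2L^2\log N)=O(F_{\max}/m).$$

The implied constants do not depend on $m$, so $S_{\tau+1}$ holds once $m$ is large. Then $G_\tau\cap S_{\tau+1}$ holds, which forces $\tau=n$. Consequently,

$$\mathrm{Reg}_n\le\frac{F_{n+1}}\eta\le\frac{F_{\max}}\eta\le\frac{C^2}c\Big(1+\frac rd\Big)\big[d^{1.5}\sqrt n+d^3\big]L^4.$$

Theorem 1 follows because $L\le m(1+\log\max(n,d,r))$. ∎

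## 5 Discussion

**Confidence level.** Markov's inequality costs little because (6) takes an $L$th root of one potential and the logarithm of the other. For any fixed $k$, applying it at level $N^{-k}$ gives failure probability $3N^{-k}$, with $m_0$ now also depending on $k$.

**Indefinite Hessian estimates.** The arXiv version of the original proof compares $\operatorname{tr}M_t$ with $\log\det(I+M_t)$ through an inequality for positive definite matrices, although $M_t$ is generally indefinite. Step 3 avoids this difficulty by keeping the term $\operatorname{tr}(M_t^2)$.

**Limitations.** The proof still uses one stopping time, and we have not computed $m_0$. It relies on the regret being nonnegative in every round, so it does not cover adversarial losses. It does not address constraints.

## A Proof of Lemma 2

*(a)* Apply Gaussian integration by parts, $\mathbb E[W_i\,h(W)]=\mathbb E[\partial_ih(W)]$, to $h(w)=\phi(w)$ and $h(w)=\phi(w)w_j$. This is valid because both functions are locally Lipschitz and, together with their gradients, grow at most polynomially.

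*(b)* The function $y\mapsto\mathbb E[\phi(y+W)]=\mathbb E[\phi(W)e^{\langle y,W\rangle-\|y\|^2/2}]$ is convex, and its Hessian at zero is $\bar H$.

*(c)* Let $B(y)=\phi(y)-\phi(W)-\langle\nabla\phi(W),y-W\rangle\ge0$ be the height of $\phi$ above its tangent plane at $W$. Let $\zeta=\kappa\langle u,W\rangle$. The difference

$$B(0)-B(u)=\phi(0)-\phi(u)+\langle\nabla\phi(W),u\rangle$$

is bounded in absolute value both by $B(0)+B(u)$ and by $2K\|u\|$. Use the first bound when $|\zeta|\le1$ and the second otherwise:

$$\zeta\,\big(B(0)-B(u)\big)\le B(0)+B(u)+2K\|u\|\,|\zeta|\,\mathbf 1_{\{|\zeta|>1\}}.$$

Since $\zeta$ is a centred Gaussian with variance at most $s^2$, we have $\mathbb E[|\zeta|\mathbf 1_{\{|\zeta|>1\}}]\le se^{-1/(2s^2)}$. Taking expectations and using (a),

$$\kappa\,u^\top\bar Hu\le\phi(0)+\phi(u)-2\,\mathbb E[\phi(W)]-\langle\bar g,u\rangle+2\operatorname{tr}\bar H+2K\|u\|se^{-1/(2s^2)}.$$

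The claim follows from Jensen's inequality, $\phi(0)\le\mathbb E[\phi(W)]$. ∎

## B Proof of Lemma 4

*(a)* Under $\mathbb P_{t-1}$ the vector $W_t$ is standard Gaussian, and

$$Y_t-\mathbb E_{t-1}[Y_t]=\big(\phi_t(W_t)-\mathbb E_W[\phi_t(W)]\big)+\varepsilon_t.\tag{8}$$

By (5), the functions $\|\cdot\|$, $\lambda\langle u_t,\cdot\rangle$ and $\phi_t$ have Lipschitz constants at most $1$, $c\sqrt{2/L}$ and $2\rho$. The first has mean at most $\sqrt d\le W_{\max}/2$, and the second has mean zero. By Fact 7, the probabilities that they deviate from their means by more than $W_{\max}/2$, $1$ and $D_{\max}/6$, respectively, are each at most $2e^{-\Omega(L)}$. By (1), also $\mathbb P_{t-1}(|\varepsilon_t|>D_{\max}/6)\le2e^{-\Omega(L)}$. Outside these four events, $G_t$ holds.

*(b)* We first show that there is no truncation on $G_t$. Put $s=t-1$. By (3),

$$\mathbb E_{s-1}[Y_s]=\mathbb E_W[\phi_s(W)],\qquad \mathbb E_{t-1}[Y_t]=\mathbb E_W\big[\phi_s\big((I+M_s)^{-1/2}W-a_sW_s\big)\big].$$

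The function $\phi_s$ is $2\rho$-Lipschitz, and $\|(I+M_s)^{-1/2}-I\|\le\|M_s\|$ since $\|M_s\|\le1/2$. By (4), the two expectations differ by at most

$$2\rho\big(\sqrt d\,\|M_s\|+\|a_sW_s\|\big)\le2\rho(1+cC)\le D_{\max}/3.$$

Since $G_s$ holds,

$$|\mathbb E_{t-1}[Y_t]-Y_{t-1}|\le2D_{\max}/3.\tag{9}$$

On $G_t$ we therefore have $|Y_t-Y_{t-1}|\le D_{\max}$ and $\|W_t\|\le W_{\max}$, so $D_t=Y_t-Y_{t-1}$.

Now let $q(w)$ be any entry of $w$ or of $ww^\top-I$. Since $q(W_t)$ has conditional mean zero, (1) gives

$$\mathbb E_{t-1}[(Y_t-Y_{t-1})q(W_t)]=\mathbb E_W[\phi_t(W)q(W)].$$

Hence, by Hölder's inequality,

$$\big|\mathbb E_{t-1}[\mathbf 1_{G_t}D_tq(W_t)]-\mathbb E_W[\phi_t(W)q(W)]\big|\le\mathbb P_{t-1}(G_t^c)^{1/2}\;\mathbb E_{t-1}[(Y_t-Y_{t-1})^4]^{1/4}\;\mathbb E_W[q(W)^4]^{1/4}.$$

The first factor is negligible by (a). The second is $O(D_{\max})$ by (8), (9), (1) and Fact 7. The third is $O(1)$. Multiplying by $\eta$ or by $\eta\lambda/4$ proves both claims, entry by entry. ∎

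## C Standard inequalities

**Fact 7** (Boucheron et al., 2013, Theorem 5.6). *If $h:\mathbb R^d\to\mathbb R$ is $K$-Lipschitz and $W$ is a standard Gaussian vector, then for all $x\ge0$,*

$$\mathbb P\big(|h(W)-\mathbb E[h(W)]|>x\big)\le2\exp\Big(-\frac{x^2}{2K^2}\Big).$$

**Fact 8** (Lieb and Thirring, 1976; see also Araki, 1990). *If $A$ and $B$ are positive semidefinite matrices and $p\ge1$ is real, then*

$$\operatorname{tr}\big((A^{1/2}BA^{1/2})^p\big)\le\operatorname{tr}(A^pB^p).$$
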